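# Collusion by Accident: Controlled Variance Pricing in a Linear Duopoly

Claude

*Autonomous unpublished manuscript*

Controlled Variance Pricing lets a monopolist learn his optimal price by keeping prices out of a shrinking taboo interval. We study two competing sellers who both use this policy and never observe each other. Demand is linear, with independent normal shocks of arbitrary variance. We prove that the taboo intervals can synchronize the sellers' experiments and lead them to the cartel price. For symmetric sellers with the same tuning, a suitable price range and exploration exponent $\alpha>5/6$, the probability of convergence to the cartel price tends to one as the cross-price effect tends to zero, from any initial prices. For larger cross-price effects this probability is positive if the initial prices agree. For $1/2<\alpha\le 5/6$ and a small cross-price effect, collusion arises over a long finite horizon. For a variant that always charges the better endpoint of the taboo interval, the results hold with probability one. If the price range is wide enough, long-run prices exceed the Nash prices by an explicit margin, even in asymmetric markets, and they converge to the cartel price in symmetric markets.

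Key words: dynamic pricing; algorithmic collusion; statistical learning; model misspecification

## 1. Introduction

A seller who does not know his demand curve has to try out prices. Den Boer and Zwart (2014) showed that always charging the estimated optimal price, known as the certainty equivalent price, can stop learning prematurely. Their remedy is Controlled Variance Pricing (CVP), which keeps the sample variance of the prices above $ct^{\alpha-1}$. When the certainty equivalent price would violate this bound, the seller charges the best price outside a taboo interval around his average past price. A monopolist who does so learns the optimal price.

Most sellers have competitors, and many leave them out of their demand model. Cooper et al. (2015) showed that certainty equivalent pricing can then settle at a continuum of prices. One might hope that persistent experimentation repairs this too, and leads each seller to his best response. For independent random experiments of sufficient size, this is known to be the case.

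This paper shows that the taboo interval can have the opposite effect. CVP chooses the *direction* of each experiment from the data. If both sellers happen to experiment upward, each loses fewer customers than he would alone. Each concludes that demand is less elastic than he thought, and experiments upward again. A joint price increase therefore reinforces itself, although neither seller knows that the other exists. Independent demand shocks keep breaking up this coordination, and the main task is to show that it is restored quickly enough.

We obtain two results for a duopoly with linear demand and normal noise.

Theorem 1 concerns unmodified CVP, used with the same tuning by two symmetric sellers. If the cross-price effect is small and $\alpha>1/2$, then with high probability the prices move to the cartel price, whatever the initial prices and the noise level. If $\alpha>5/6$ they stay there forever. The pair then earns the cartel revenue up to $O(T^\alpha)$ in $T$ periods, the same order as the regret bound of CVP for a monopolist. For larger cross-price effects, $\alpha>5/6$ and equal initial prices, this happens with positive probability.

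Theorem 2 concerns a variant that always charges the better endpoint of a more slowly shrinking taboo interval. This variant also learns the optimal price of a monopolist. In a duopoly with a wide enough price range it almost surely ends up strictly above the Nash prices. It converges almost surely to the cartel price in a symmetric market, and ends up close to it in a nearly symmetric one.

The related literature can be grouped by the way in which sellers experiment.

**Least squares without continued experiments.** Cooper et al. (2015) construct noiseless histories after which prices freeze, possibly at the cartel price. Baek et al. (2026) study the fluid limit of one exploration phase followed by certainty equivalent pricing. They show that price movements in a common direction persist and create an upward bias, a feedback that is also at work here. They obtain supra-competitive prices for a cone of initial conditions. For certain symmetric initial conditions they obtain the cartel price, as the exploration variance vanishes.

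**Least squares with random experiments.** Wu and Zeevi (2026) add independent perturbations to the certainty equivalent price. Persistent perturbations give convergence to the Nash equilibrium. Vanishing perturbations give a path-dependent limit of the average price, which is sometimes near the cartel price in their simulations. Light and Wang (2026) show that a given correlation between experiments leads to a conjectural variations equilibrium. In our setting the policy itself creates the correlation, and we determine where it leads.

**Model-free learning.** Calvano et al. (2020) observe collusion in simulations of Q-learning. Banchio and Mantegazza (2022) explain it through a spontaneous coupling of the learners' estimates. The idea that independent algorithms end up running correlated price experiments is due to Hansen et al. (2021). Their theory, like that of Douglas et al. (2024), treats noiseless payoffs, and their simulations return to Nash prices when the noise is large. Huck et al. (2004) show that a trial-and-error rule, which continues in a successful direction, leads to collusion in a Cournot market. The direction rule of CVP is similar in spirit.

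**Algorithms that model the competitor.** Meylahn and den Boer (2022) design an algorithm that provably colludes with a copy of itself. In Cho and Williams (2024), sellers who estimate each other's reactions go through recurrent collusive episodes. The sellers in this paper do neither.

We know of no earlier proof of convergence to the cartel price, at a fixed level of independent demand noise, for least squares sellers who keep experimenting and never observe each other.

Section 2 describes the model. Section 3 defines the policies and presents the results, and Section 4 evaluates them for some parameter values. Section 5 concludes. All proofs are in the Appendix, Section 6.

## 2. Model and Notation

There are two sellers $i=1,2$, and $j$ always denotes the competitor of $i$. In period $t\in\mathbb N$ seller $i$ chooses a price $p_{it}\in[p_l,p_h]$, where $0<p_l<p_h$, and observes the demand

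$$d_{it}=a_i-b_ip_{it}+\gamma_ip_{jt}+e_{it}. \tag{1}$$

Here $a_i>0$ and $b_i>\gamma_i\ge0$. The shocks $e_{it}$ are independent $N(0,\sigma_i^2)$ variables with $\sigma_i>0$. Marginal costs are zero. A seller sees only his own prices and demands.

For $r\in[0,1]$, let $p(r)$ solve

$$(2b_i-\gamma_ir)p_i-\gamma_ip_j=a_i,\qquad i=1,2. \tag{2}$$

These prices result if each seller believes that his competitor matches a fraction $r$ of any price change. Both coordinates of $p(r)$ increase with $r$, strictly if $\gamma_1,\gamma_2>0$, and $p(0)$ is the Nash equilibrium.

The market is *symmetric* if $(a_i,b_i,\gamma_i)=(a,b,\gamma)$ for both sellers. The Nash price and the cartel price, which maximizes joint expected revenue, are then

$$p^N=\frac{a}{2b-\gamma},\qquad p^C=\frac{a}{2(b-\gamma)}.$$

**Notation.** We write $\Delta x_t=x_{t+1}-x_t$. The letters $C$ and $c_0$ denote large and small positive constants that may change from line to line. Asymptotic notation refers to $t\to\infty$. Time indices are omitted where no confusion can arise.

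### 2.1. Discussion of Model Assumptions

Model (1) is the usual model in the literature on least squares pricing under competition. Because the shocks are independent, the sellers have no common signal on which to coordinate. The variances $\sigma_i^2$ may be large and unequal, also in a symmetric market.

By collusion we mean the price outcome. The sellers use no threats, and each would gain in the short run by undercutting.

### 2.2. Estimating the Unknown Parameters

Each seller fits a line to his own data by least squares. We allow old data to be discounted. Fix $\lambda\in(0,1]$, put $\eta_t=(t+1)^{-\lambda}$, and define averages by $\bar x_1=x_1$ and $\bar x_{t+1}=(1-\eta_t)\bar x_t+\eta_tx_{t+1}$. The case $\lambda=1$ is ordinary least squares.

With these weights, let $q_{it}$ and $V_{it}$ be the mean and variance of seller $i$'s prices. Let $W_t$ be the covariance of the two price sequences, and $M_{it}$ the covariance of seller $i$'s prices and shocks. The fitted line passes through $(q_{it},\bar d_{it})$ with slope $-\beta_{it}$, where

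$$\beta_{it}=b_i-(\gamma_iW_t+M_{it})/V_{it}.$$

The derivative of the fitted revenue at $q_{it}$ is $q_{it}y_{it}$, where

$$y_{it}=\frac{\bar d_{it}}{q_{it}}-\beta_{it}=f_i(q_t)+\frac{\gamma_iW_t+M_{it}}{V_{it}}+\frac{\bar e_{it}}{q_{it}},\qquad f_i(q)=\frac{a_i+\gamma_iq_j}{q_i}-2b_i. \tag{3}$$

If $\beta_{it}>0$, the fitted revenue is maximal at $q_{it}+q_{it}y_{it}/(2\beta_{it})$.

Put $s_{it}=1$ if $y_{it}\ge0$ and $s_{it}=-1$ otherwise. Of two prices $q_{it}\pm\delta$, the seller prefers $q_{it}+s_{it}\delta$. We call $(s_{1t},s_{2t})$ the *mode* at time $t$, and call it *mixed* if the signs differ. A *run* is a sequence of consecutive times with the same mode.

## 3. Controlled Variance Pricing under Competition

### 3.1. The Policies and their Behavior in a Monopoly

**Pricing policy: Controlled Variance Pricing** (den Boer and Zwart 2014)

*Initialization.* Take $\lambda=1$, prices $p_{i1}\ne p_{i2}$, an exponent $\alpha\in(1/2,1)$, and $0<c\le(p_{i1}-p_{i2})^2/6$. Put $\kappa=(1-\alpha)/2$ and

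$$\delta_t=\Big(c\big((t+1)^\alpha-t^\alpha\big)\tfrac{t+1}{t}\Big)^{1/2}\sim\sqrt{c\alpha}\;t^{-\kappa}. \tag{4}$$

*Pricing after period $t\ge2$.*

1. If the fitted line is not both decreasing and nonnegative on $[p_l,p_h]$, charge the initial price that is farthest from $q_{it}$.
2. Otherwise, charge the maximizer of the fitted revenue over $[p_l,p_h]$, provided that this gives $V_{i,t+1}\ge c(t+1)^{\alpha-1}$.
3. If it does not, maximize the fitted revenue over $[p_l,p_h]\setminus(q_{it}-\delta_t,q_{it}+\delta_t)$.

The *slack* $\ell_{it}=tV_{it}-ct^\alpha$ satisfies $\Delta\ell_{it}=\frac t{t+1}\big((p_{i,t+1}-q_{it})^2-\delta_t^2\big)$, and is never negative.

The second policy keeps only the choice between the two endpoints of the taboo interval.

**Pricing policy: Endpoint Pricing**

*Initialization.* Take $\kappa\ge0$ and $4\kappa<\lambda\le1-\kappa$, and put $\delta_t=ct^{-\kappa}/\log t$ with $c>0$. Charge arbitrary prices, not all equal, during a fixed initial phase at the end of which $2\delta_t\le p_h-p_l$.

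*Pricing.* Charge $q_{it}+s_{it}\delta_t$ if this lies in $[p_l,p_h]$, and $q_{it}-s_{it}\delta_t$ otherwise.

The choice $\kappa=0$, $\lambda=1$ uses ordinary least squares. In all cases $\sum_t\eta_t\delta_t=\infty$, so the average price can travel any distance.

For both policies, let $V_t$ be a deterministic solution of

$$V_{t+1}=(1-\eta_t)(V_t+\eta_t\delta_t^2). \tag{5}$$

For CVP we take $V_t=ct^{\alpha-1}$, and for Endpoint Pricing we start from $V_2=\delta_2^2$. Put $\zeta_t=\delta_t^2/(V_t+\eta_t\delta_t^2)$. Then $\zeta_t\to\alpha$ for CVP and $\zeta_t\to1$ for Endpoint Pricing.

The effect of the shocks is measured by

$$Q_{it}=t^\lambda\big(\bar e_{it}^2+M_{it}^2/V_{it}\big),\qquad \nu_t=t^{-\lambda/2}\delta_t^{-1}\log^2t.$$

For both policies $\nu_t/\delta_t\to0$ at a polynomial rate. The next lemma holds whatever the competitor does.

**Lemma 1.** *(a) Suppose seller $i$ uses CVP and $t_0$ is large. With probability at least $1-1/t_0$, $Q_{it}\le C\log t$ for all $t\ge t_0$. Given any history up to $t_0$, with conditional probability at least $1-1/t_0$, $Q_{it}\le2Q_{it_0}+C\log t$ for all $t\ge t_0$.*

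*(b) Under either policy, $Q_{it}=O(\log t)$ a.s.*

Both policies work well without competition.

**Proposition 1.** *Let $\gamma_i=0$ and $p_{\rm opt}=a_i/(2b_i)\in(p_l,p_h)$.*

*(a) Under CVP with $p_h<a_i/b_i$, almost surely $q_{it}-p_{\rm opt}=o(\nu_t)$, and $\ell_{it}\le2\delta_t^2$ for all large $t$.*

*(b) Under Endpoint Pricing, almost surely $p_{it}-p_{\rm opt}=O(\delta_t)$, so the revenue loss $b_i\sum_{t\le T}(p_{it}-p_{\rm opt})^2$ is $O(T^{1-2\kappa})$.*

The exponent in (b) can be brought arbitrarily close to $3/5$. The proof of (a) also shows that a monopolist who uses CVP charges the better endpoint in all but $O(\log T)$ of the first $T$ periods.

### 3.2. Synchronization of Experiments

From now on both sellers use the same policy, with the same sequences $\delta_t$ and $\eta_t$. Their initial prices may differ. Step $t$, from period $t$ to $t+1$, is *regular* if $p_{i,t+1}=q_{it}+s_{it}\delta_t$ for both sellers. We work under the noise bound

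$$Q_{it}\le3\log^2t,\qquad i=1,2. \tag{6}$$

Define

$$\rho_t=W_t/V_t,\qquad F_{it}=f_i(q_t)+\gamma_i\rho_t,\qquad A_i=\frac{a_i+\gamma_iq_j}{q_i^2},\qquad B_i=\frac{\gamma_i}{q_i},$$

$$g_{it}=\gamma_i\zeta_t(s_{1t}s_{2t}-\rho_t)-\delta_t(A_is_{it}-B_is_{jt}).$$

In the situation of the next lemma, $\rho_t$ is essentially the correlation of the two price sequences.

**Lemma 2.** *Suppose that (6) holds and that $V_{it}=V_t(1+O(t^{-1}\log^2t))$ for both sellers. Then*

$$|\rho_t|\le1+o(\nu_t),\qquad y_{it}=F_{it}+o(\nu_t). \tag{7}$$

*In a regular step,*

$$\Delta\rho_t=\eta_t\zeta_t(s_{1t}s_{2t}-\rho_t),\qquad \Delta F_{it}=\eta_t\big(g_{it}+O(\eta_t)\big), \tag{8}$$

$$\Delta y_{it}=\eta_t\big(g_{it}+o(\nu_t)\big)+\frac{\eta_t}{\delta_t}\Big(\zeta_t+\frac{s_{it}\delta_t}{q_{it}}+O(\eta_t\log^2t)\Big)s_{it}e_{i,t+1}, \tag{9}$$

*where the error terms are known at time $t$. In any step with $|p_{i,t+1}-q_{it}|\le\delta_t$ for both sellers, $\Delta\rho_t$, $\Delta F_{it}$ and the conditional mean of $\Delta y_{it}$ are $O(\eta_t)$, and the coefficient of $e_{i,t+1}$ is $O(\eta_t/\delta_t)$.*

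Thus $(y_1,y_2)$ is a random walk whose drift depends on its quadrant. When $\gamma_i(1-\rho)$ is large compared with $\delta$, the drift in mode $(+,+)$ points deeper into that quadrant. The quadrant is hard to enter, however. The walk has to pass through a narrow gap between the two mixed quadrants, in which it is pushed back strongly.

The next lemma bounds the time needed to get through. As before, the mode of $X_n$ is its pair of signs, with zero counted as positive.

**Lemma 3.** *Fix $\Lambda\ge1$, $\varepsilon>0$ and a function $\psi(t)\to0$. Let $t$ be large, $t^{-1}\le\mu\le\theta\le1$, $t^{-1}\le\omega\le1$, and let $\tau\le t$ be a stopping time. Suppose that for $n<\tau$*

$$X_{i,n+1}=X_{in}+m_{in}+v_{in}\xi_{i,n+1},\qquad i=1,2,$$

*where $m_{in},v_{in}\in[-\Lambda,\Lambda]$ are known at time $n$, and $\xi_{1,n+1},\xi_{2,n+1}$ are standard normal, independent of each other and of the past. Let $|X_{10}-X_{20}|\le N$ and $\max_iX_{i0}\ge-N$. Assume the following at all times before $\tau$, apart from at most $\Lambda$ exceptional times that are recognized when they occur.*

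- *(E1) $|m_{in}|\le\Lambda\mu/\theta$, and $|v_{in}-v_i|\le\psi(t)$ for constants $v_i\ge1/\Lambda$.*
- *(E2) In mode $(+,+)$, $m_{in}\ge\mu$.*
- *(E3) If $X_{in}\ge0>X_{jn}$, then $m_{in}-m_{jn}\le-\omega\mu$.*
- *(E4) In mode $(-,-)$, $\mu\le m_{in}\le\Lambda\mu$. If $n$ and $n'$ both have this mode and $|n-n'|\le\mu^{-2}\log^3t$, then $|m_{in}-m_{kn'}|\le\mu\theta\omega t^{-\varepsilon}$ and $|v_{in}-v_{in'}|\le\theta t^{-\varepsilon}$ for all $i,k$.*

*Then, with probability at least $1-t^{-2}$, the mode is $(+,+)$ at all times $n$ with $n_*\le n\le\tau$, where*

$$n_*=t^\varepsilon\Big(\frac{N}{\mu\theta\omega}+\frac1{\mu^2\theta^8\omega^2}\Big).$$

The proof uses a linear test function to show that the walk keeps returning to the diagonal. From there it reaches the gap with probability at least about $\theta^4$. After crossing, it stays in mode $(+,+)$ with probability at least about $\theta^2$.

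### 3.3. Collusion under Controlled Variance Pricing

In this subsection the market is symmetric and both sellers use CVP. We define a horizon $T_\gamma$ as follows.

- If $\alpha>5/6$, put $T_\gamma=\infty$.
- If $1/2<\alpha\le5/6$, fix $k>0$ with $(5-6\alpha)k<8$, and put $T_\gamma=\gamma^{-k}$.

The sellers are *aligned* at time $t$ if, for $i=1,2$,

$$|q_{it}-p^C|\le\nu_t/2,\qquad\gamma|1-\rho_t|\le\nu_t,\qquad\ell_{it}\le2\delta_t^2,\qquad Q_{it}\le\log^2t.$$

For small $\gamma$ this does not require any correlation between their prices.

**Proposition 2.** *Let $\Gamma\subset[0,b)$ be a compact set on which $p_l<p^C<p_h<2p^C$. For all large $t_0$ and all positive $\gamma\in\Gamma$, if the sellers are aligned at $t_0$, then with conditional probability at least $1-4/t_0$*

$$|p_{it}-p^C|\le5\delta_t\qquad\text{for } i=1,2 \text{ and all } t_0<t\le T_\gamma. \tag{10}$$

The idea of the proof is that $\gamma(1-\rho_t)$ cannot rise much above a fixed multiple of $\delta_t$. As soon as it does, Lemma 3 produces a joint price increase, which raises $\rho_t$. As the taboo interval shrinks, it therefore forces the correlation toward one. Each seller's fitted line then approaches the cartel's demand curve $a-(b-\gamma)p$.

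**Theorem 1.** *Let the market be symmetric, and let both sellers use CVP with the same $c$ and the same $\alpha\in(1/2,1)$.*

*(a) Suppose $p_l<a/(2b)<p_h<a/b$. For any initial prices and any $\pi>0$ there are $t_0$ and $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, (10) holds with probability at least $1-\pi$. In particular, if $\alpha>5/6$,*

$$\lim_{\gamma\downarrow0}P\big(p_{1t}\to p^C\text{ and }p_{2t}\to p^C\big)=1.$$

*(b) Let $\alpha>5/6$, and let $\gamma\in(0,b)$ be such that $p_l<p^C<p_h<2p^C$. If the sellers have the same initial prices, then with positive probability $p_{it}=p^C+O(\delta_t)$ for $i=1,2$.*

The gap $p^C-p^N$ is of order $\gamma$. Hence (10) distinguishes the cartel price from the Nash price once $\delta_t$ is much smaller than $\gamma$. For every $\alpha>1/2$ there is a range of such times.

**Corollary 1.** *In the setting of Theorem 1(a), let $2/(1-\alpha)<k'<k$ and $(5-6\alpha)k<8$. Then, as $\gamma\downarrow0$,*

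$$\sup_{\gamma^{-k'}\le t\le\gamma^{-k}}\Big|\frac{p_{it}-p^N}{p^C-p^N}-1\Big|\to0\quad\text{in probability}.$$

*If $\alpha>5/6$, then on the event (10) the joint expected revenue at the first $T$ price pairs is within $O(T^\alpha)$ of the cartel's.*

### 3.4. Almost Sure Collusion under Endpoint Pricing

Now let both sellers use Endpoint Pricing. We assume that $\gamma_1,\gamma_2>0$ and that the price range is wide enough:

$$p_l<\frac{a_i}{2b_i},\qquad p_h>\frac{a_i}{2(b_i-\gamma_i)},\qquad i=1,2. \tag{11}$$

Put $R_i=-f_i(q_t)/\gamma_i$. By (7), up to a small error, seller $i$ experiments upward exactly when $\rho_t>R_i$. Write $R_{\min}$ and $R_{\max}$ for the smaller and larger of $R_1,R_2$, and let

$$\hat A_i=\frac{A_i}{\gamma_i}=\frac{2b_i/\gamma_i-R_i}{q_i},\qquad\hat B_i=\frac{B_i}{\gamma_i}=\frac1{q_i}.$$

There is a *tie* at time $t$ if $|R_1-R_2|\le\nu_t$. The next proposition shows that ties trigger joint price increases.

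**Proposition 3.** *Fix $r<1$ and $\omega_0>0$. Almost surely the following holds for all large $t$. Suppose that at time $t$ there is a tie, $R_{\min}\le r$, and*

$$\hat A_j+\hat B_i-R_{\min}(\hat A_i+\hat B_j)\ge\omega_0,\qquad i=1,2. \tag{12}$$

*Then, after a delay of $o(1/\eta_t)$ periods, the mode is $(+,+)$ until $R_{\max}>(1+r)/2$.*

Define

$$\rho_*=\min_{i}\Big(b_i/\gamma_i-\sqrt{(b_i/\gamma_i)^2-1}\Big)\in(0,1).$$

**Theorem 2.** *Let both sellers use Endpoint Pricing with the same $c,\kappa,\lambda$ and arbitrary initial prices. Assume $\gamma_1,\gamma_2>0$ and (11).*

*(a) Almost surely, $\liminf_tp_{it}\ge p_i(\rho_*)>p_i(0)$ for $i=1,2$.*

*(b) If the market is symmetric, then $p_{it}\to p^C$ a.s. for $i=1,2$.*

*(c) Fix a symmetric market $(a,b,\gamma)$ that satisfies the assumptions. There are $C$ and $\epsilon_0>0$ such that, if all $a_i,b_i,\gamma_i$ are within $\epsilon\in(0,\epsilon_0]$ of $a,b,\gamma$, then $\limsup_t|p_{it}-p^C|\le C\sqrt\epsilon$ a.s.*

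The proof shows that $R_{\min}$ increases on average whenever it is too low. Proposition 3 handles the ties, and the periods between ties are treated deterministically.

### 3.5. Discussion

**3.5.1. The Role of the Exponent.** Our guarantee lasts longer when the sellers experiment more. This contrasts with independent random perturbations, for which enough experimentation restores competition (Wu and Zeevi 2026). The price variance, which controls learning in a monopoly, therefore says too little about the outcome under competition. The way in which the direction of an experiment is chosen also matters.

**3.5.2. Scope of the Results.** Theorem 1 requires exact symmetry of the demand parameters and the tuning. It does not assert almost sure collusion, and we do not claim that the threshold $5/6$ is sharp. Theorem 2 is almost sure and covers asymmetric markets, but it concerns the modified policy.

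**Remark 1** *(Consistent Conjectures).* In a symmetric market, $\rho_*$ solves $r=\gamma/(2b-\gamma r)$. The right side is the slope of the reaction function in (2). Thus $\rho_*$ is the consistent conjecture of Bresnahan (1981), although the sellers hold no conjectures about each other.

## 4. Numerical Illustration

Table 1 evaluates the price formulas for a symmetric market with $a=10$ and $b=1$. No simulation is involved. The general bound of Theorem 2(a) is modest, while the limit in Theorem 2(b) can be far above the Nash price.

**Table 1** Nash price, general lower bound and cartel price

| $\gamma$ | $\rho_*$ | $p^N$ | $p(\rho_*)$ | $p^C$ |
|---|---|---|---|---|
| 0.10 | 0.050 | 5.26 | 5.28 | 5.56 |
| 0.25 | 0.127 | 5.71 | 5.82 | 6.67 |
| 0.50 | 0.268 | 6.67 | 7.32 | 10.00 |

In Corollary 1, the exponents $k'$ and $k$ may range over $(5,40/7)$ for $\alpha=0.6$, over $(20/3,10)$ for $\alpha=0.7$, and over $(10,40)$ for $\alpha=0.8$. These horizons are long. The results describe asymptotic behavior, and do not say how fast collusion would appear in practice.

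## 5. Conclusions and Future Research

The taboo interval was introduced to make a monopolist's estimates converge to the truth. In a linear duopoly, the same device can make both sellers estimate the demand curve of the cartel. This needs no communication, no observation of the competitor and no common randomness. It comes from the natural instruction to experiment on the side that looks more profitable.

It remains open to classify all long-run outcomes of unmodified CVP, in particular in asymmetric markets, and to find the smallest $\alpha$ for which collusion can be permanent. Markets with more sellers or with nonlinear demand would require a new version of Lemma 3.

## 6. Appendix

With $u_i=p_{i,t+1}-q_{it}$, the weighted moments satisfy

$$\begin{aligned}q_{i,t+1}&=q_{it}+\eta_tu_i,& V_{i,t+1}&=(1-\eta_t)(V_{it}+\eta_tu_i^2),\\ W_{t+1}&=(1-\eta_t)(W_t+\eta_tu_1u_2),& M_{i,t+1}&=(1-\eta_t)\big(M_{it}+\eta_tu_i(e_{i,t+1}-\bar e_{it})\big).\end{aligned} \tag{13}$$

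We often use the Gaussian tail bound: a martingale with conditionally normal increments and total conditional variance at most $v$ ever rises by more than $x$ with probability at most $e^{-x^2/(2v)}$.

### 6.1. Proof of Lemma 1

(a) We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Let $S_t=\sum_{k\le t}(1,p_{ik})^Te_{ik}$ and $P_t=\sum_{k\le t}(1,p_{ik})^T(1,p_{ik})$. Then $Q_{it}=S_t^TP_t^{-1}S_t$.

Since $\det P_t\ge ct^{1+\alpha}$ and $\operatorname{tr}P_t=O(t)$, we have $P_t\succeq I$ for large $t$. Hence $Q_{it}/2\le S_t^T(I+P_t)^{-1}S_t\le Q_{it}$.

Integrating the martingale $\exp(x^TS_t/\sigma_i-x^TP_tx/2)$ over a standard normal $x\in\mathbb R^2$ gives the martingale

$$E_t=\det(I+P_t)^{-1/2}\exp\big(S_t^T(I+P_t)^{-1}S_t/(2\sigma_i^2)\big),\qquad E_0=1.$$

By the maximal inequality, $\sup_tE_t\le t_0$ with probability at least $1-1/t_0$. Likewise $\sup_{t\ge t_0}E_t\le t_0E_{t_0}$ with conditional probability at least $1-1/t_0$. Both claims follow, since $0\le\log\det(I+P_t)=O(\log t)$.

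(b) For CVP this follows from (a). For Endpoint Pricing, let $w_k=\eta_k\prod_{l=k+1}^{t-1}(1-\eta_l)$ for $0\le k<t$. These weights sum to one and are nondecreasing in $k$, so $w_k\le t^{-\lambda}$. The tail bound and the Borel–Cantelli lemma give $\bar e_{it}=O(\sqrt{\eta_t\log t})$ a.s.

By (13), $M_{it}=\sum_kw_k(1-\eta_k)u_{ik}(e_{i,k+1}-\bar e_{ik})$, with $|u_{ik}|=\delta_k$ for large $k$. The terms containing $e_{i,k+1}$ have total conditional variance $O(\eta_t\delta_t^2)$. The other terms are bounded by the estimate for $\bar e_{ik}$. Both parts are therefore $O(\delta_t\sqrt{\eta_t\log t})$ a.s. Since $V_{it}\sim\delta_t^2$, the claim follows. ∎

### 6.2. Proof of Proposition 1

We first record a property of CVP. Suppose that $t$ is large, the fitted line passes the test in the first pricing rule, both endpoints are admissible, and the certainty equivalent price is within $\delta_t/2$ of $q_{it}$. By the recursion for the slack, there are two cases.

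- The seller charges $q_{it}+s_{it}\delta_t$, and $\ell_{i,t+1}=\ell_{it}<\delta_t^2$.
- He charges the certainty equivalent price, and $\ell_{i,t+1}\le\ell_{it}-\delta_t^2/2$.

Consequently:

**(S)** While these conditions hold, the bound $\ell_{it}\le2\delta_t^2$ is preserved. Under this bound, the second case occurs only a bounded number of times in each interval $[t,2t]$.

(a) Drop the index $i$. By Lemma 1 the fitted line converges to the true one. For large $t$ the certainty equivalent price $q_t+x_t$ is within $\varepsilon_t=t^{-\alpha/2}\log t$ of $p_{\rm opt}$. The deviation $u_t$ then has the sign of $x_t$, and $|x_t|\le|u_t|\le\max(|x_t|,\delta_t)$. So $r_t=|q_t-p_{\rm opt}|$ satisfies

$$(t+1)r_{t+1}\le\max\{tr_t+\varepsilon_t,\;2(t+1)\varepsilon_t\}.$$

Hence $r_t=O(\varepsilon_t)=o(\nu_t)$ and $x_t=o(\delta_t)$. Since $\sum\delta_t^2=\infty$, the second case above cannot persist. So $\ell_t<\delta_t^2$ at some large time, and (S) applies.

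(b) By (3) and Lemma 1, $y_t=a/q_t-2b+o(\nu_t)$. Thus $q_t$ moves toward $p_{\rm opt}$ by $\eta_t\delta_t$ whenever $r_t>\nu_t$. These steps have infinite sum, are $o(\nu_t)$, and eventually exceed $|\Delta\nu_t|$. Therefore $r_t\le2\nu_t=o(\delta_t)$ for large $t$. ∎

### 6.3. Proof of Lemma 2

By (6), $\bar e_{it}=o(\delta_t\nu_t)$ and $M_{it}/V_{it}=o(\nu_t)$. Also $\eta_t\log^2t=o(\nu_t)$. So (7) follows from (3) and $W_t^2\le V_{1t}V_{2t}$.

In a regular step, dividing the recursion for $W_t$ by (5) gives the first part of (8). The second part follows by Taylor expansion, since $\partial_if_i=-A_i$ and $\partial_jf_i=B_i$. From (13) we further obtain

$$\Delta\frac{W}{V_i}=\Delta\rho+O(\eta^2\log^2t),\qquad\Delta\frac{\bar e_i}{q_i}=\frac{\eta\,e_{i,t+1}}{q_{i,t+1}}+O(\eta|\bar e_i|),$$

$$\Delta\frac{M_i}{V_i}=\frac{\eta u_i(e_{i,t+1}-\bar e_i)-\eta u_i^2M_i/V_i}{V_i+\eta u_i^2}.$$

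Substituting these in (3), with $u_i=s_i\delta$, gives (9). The bounds for $|u_i|\le\delta$ follow from (13) in the same way. ∎

### 6.4. Proof of Lemma 3

Call a probability *negligible* if it is smaller than every power of $t$. Put

$$K=(\log t)^{2/3},\qquad H=K^3/\mu,\qquad h=\theta/\mu\ge1,\qquad D_n=X_{1n}-X_{2n}.$$

Note that $e^{CK}=t^{o(1)}$.

*Step 1: pathwise bounds.* Let $\tilde m=m$ at non-exceptional times. At exceptional times, let $\tilde m=(\mu,\mu)$ if the signs agree. If they differ, let $\tilde m$ be $-\mu$ for the nonnegative coordinate and $0$ for the other. By the tail bound, outside an event of negligible probability,

$$\Big|X_{il}-X_{ik}-\sum_{n=k}^{l-1}\tilde m_{in}\Big|\le K\sqrt{l-k}\qquad\text{for all }k<l\le\tau,\ i=1,2. \tag{14}$$

Assume (14) in Steps 1 and 2. A coordinate then moves by at most $2K$ per step. If the signs agree at times $k,\dots,l-1$, then

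$$X_{il}\ge X_{ik}+\mu(l-k)/2-K^2/(2\mu). \tag{15}$$

This has three consequences.

- A $(+,+)$ run of length $n_1=\lceil K^2/\mu^2\rceil$ continues until $\tau$.
- An initial $(-,-)$ run ends within $2(N+H)/\mu$ steps, at a point with $|X_i|\le C(N+H)$.
- Every later $(-,-)$ run starts with $\max_iX_i\ge-2K$. So after the initial run, $\max_iX_i\ge-H$ always.

Divide the time after the initial $(-,-)$ run, if there is one, into alternating *waits* and *attempts*. A wait lasts until the mode is $(+,+)$ or $|D|\le4K$, and may be empty. An attempt lasts $n_2=\lceil3\mu^{-2}\log^3t\rceil$ steps.

*Step 2: the waits are short.* Put $\theta'=\theta\omega/(4\Lambda)$ and $U=|D|-\theta'(X_1+X_2)$. During a wait $U\ge0$, and $D$ cannot change sign.

By (E1) and (E3), the modified drift of $U$ in a mixed mode is at most $-\omega\mu/2\le-\theta'\mu$. By (E4), in mode $(-,-)$ it is at most $\mu\theta\omega t^{-\varepsilon}-2\theta'\mu\le-\theta'\mu$. So $l$ steps of a wait decrease $U$ by at least

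$$\theta'\mu l-4K\sqrt l\ \ge\ \theta'\mu l/2-8K^2/(\theta'\mu).$$

By (E1) and (14), an attempt increases $U$ by at most $C\log^3t/(\theta'\mu)$. At the start of the first wait, $U\le C(N+H)$. Hence the first $J$ attempts are over, or $\tau$ has occurred, by time

$$\frac{C(N+H)}{\theta'\mu}+\frac{CJ\log^3t}{(\theta'\mu)^2}.$$

For $J=\lceil\theta^{-6}t^{\varepsilon/2}\rceil$ this is less than $n_*$.

*Step 3: an attempt has a fair chance.* An attempt is *interrupted* if it meets $\tau$ or an exceptional time. We show that an attempt starting with $\max_iX_i\ge-H$ is interrupted, or contains a $(+,+)$ run of length $n_1$, with conditional probability at least $\theta^6e^{-CK}$. We use three stages. In each we bound the probability of completion or interruption, so error sums may be stopped at the first interruption.

*(i) Reaching $\min_iX_i\ge-10Kh$.* Suppose this does not hold at the start, which we relabel as time $0$. The mode is then $(-,-)$, and the depths $x_i=-X_{i0}$ lie in $[6Kh,2H]$ and differ by at most $4K$. Put

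$$m=m_{10},\qquad T=\lceil\min(x_1^2,x_1/m)\rceil\le\mu^{-2}\log^3t,\qquad Y_{in}=-x_i+mn+v_{i0}\sum_{k=1}^n\xi_{ik}.$$

The $Y_i$ are independent Brownian motions with drift, observed at integer times. By the reflection formula, the probability that $Y_i$ stays below $-h$ up to $T$ and ends above $-3h$ is at least

$$\int_h^{2h}\frac{1}{\sqrt{2\pi v_{i0}^2T}}\exp\Big(-\frac{(z-x_i+h+mT)^2}{2v_{i0}^2T}\Big)\Big(1-\exp\Big(-\frac{2(x_i-h)z}{v_{i0}^2T}\Big)\Big)dz.$$

The first exponent is $O(K)$. Indeed, if $x_1^2\le x_1/m$, its numerator is $O(x_1^2)$ and $T\ge x_1^2$. Otherwise its numerator is $O(K^2h^2)$ and $T\ge6Kh^2/\Lambda$.

The last factor is at least $c_0\theta$, since $T\le2x_1/\mu$ and $x_i-h\ge x_1/6$. Finally, $h/\sqrt T\ge\theta\log^{-3/2}t$. So both coordinates behave in this way with probability at least $\theta^4e^{-CK}$.

As long as the mode is $(-,-)$, (E4) shows that $X_i-Y_i$ has total drift at most $ht^{-\varepsilon}\log^3t$ and total conditional variance at most $h^2t^{-2\varepsilon}\log^3t$. So $|X_i-Y_i|\le h$, up to a negligible probability. The mode then remains $(-,-)$ until $T$, and $\min_iX_{iT}\ge-4h$.

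*(ii) Reaching $\min_iX_i\ge h$.* Consider the next $\lceil Kh^2\rceil$ steps. By (E1) the drift moves each coordinate by at most $2\Lambda Kh$. With probability at least $e^{-CK}$, both sums $v_i\sum\xi_i$ exceed $(12+2\Lambda)Kh$. The error $\sum(v_{in}-v_i)\xi_{i,n+1}$ falls below $-Kh$ with probability at most $\exp(-K/(4\psi(t)^2))$, which is of smaller order. So this stage has probability at least $e^{-CK}$.

*(iii) Staying for $n_1$ steps.* Let $\phi(x)=\max(0,1-e^{-2\mu x/\Lambda^2})$. In mode $(+,+)$, (E2) makes $e^{-2\mu X_i/\Lambda^2}$ a supermartingale. By conditional independence of the two increments, $\phi(X_1)\phi(X_2)$ is a submartingale until the mode changes. It is at most one, vanishes in the other modes, and starts at or above $\phi(h)^2\ge c_0\theta^2$. So this stage has probability at least $c_0\theta^2$.

The three stages take at most $n_2$ steps together, which proves the claim.

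*Step 4: conclusion.* Since $J\theta^6e^{-CK}\ge t^{\varepsilon/4}$, more than $\Lambda$ of the first $J$ attempts have the property of Step 3, up to a negligible probability. At most $\Lambda$ of them meet an exceptional time. So before $n_*$, either $\tau$ occurs or there is a $(+,+)$ run of length $n_1$. By Step 1 such a run continues until $\tau$. ∎

### 6.5. Proof of Proposition 2

All estimates are uniform in $\gamma\in\Gamma$. Put $\theta_t=\delta_t/(\gamma+\delta_t)$. Then $t^{-1}\delta_t^{-4}\theta_t^{-8}=O(t^{1-2\alpha}+\gamma^8t^{5-6\alpha})$. By the definition of $T_\gamma$ there is an $\varepsilon_0>0$ such that, for $t\le T_\gamma$,

$$t^{-1}\delta_t^{-4}\theta_t^{-8}=O(t^{-\varepsilon_0}),\qquad\text{and hence}\qquad\nu_t=O(\delta_t\theta_tt^{-\varepsilon_0/3}). \tag{16}$$

Define

$$A=a/(p^C)^2,\qquad G_t=\gamma(1-\rho_t)/A,\qquad w_t=q_{2t}-q_{1t}.$$

Since $\kappa<1/4$, there is an integer $L\ge2$ with $(1-L^{-\kappa})/\kappa>3+3L^{-\kappa}$. Put $\iota=1/(20L)$, and consider the conditions

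- (I1) $|q_{it}-p^C|\le3\delta_t$,
- (I2) $|w_t|\le2L^2\nu_t$,
- (I3) $|y_{it}|\le A\delta_t/4$,
- (I4) $\alpha G_t\le(1+2\iota)\delta_t$.

They hold at $t_0$, where $|w|\le\nu$ and both $y_i$ and $G$ are $O(\nu)$. Let $T$ be the first time at which (6) or one of (I1)–(I4) fails, or at which $T+1>T_\gamma$.

Before $T$, each fitted line is within $O(\delta)$ of $a-(b-\gamma)p$. It is therefore decreasing and positive on the price range. The certainty equivalent price is $q_i+(1+o(1))y_i/A$, which is within $\delta/2$ of $q_i$.

So (S) applies. Up to time $T$ we have $V_{it}=V_t(1+O(1/t))$, and each interval $[t,L^3t]$ contains a bounded number of irregular steps. By Lemma 2, these steps together change $q$, $F$ and $G$ by $O(1/t)$. Moreover $|p_{i,t+1}-p^C|\le4\delta_t\le5\delta_{t+1}$ for $t<T$.

By Lemma 1, (6) holds at all times $t\ge t_0$ with conditional probability at least $1-2/t_0$. Assume this, and let $T$ be finite. Conditions (I1)–(I4) then hold at $T$ up to an error $o(\nu)$. It suffices to show that they hold exactly, outside a further event of probability $2/t_0$.

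For $t\le T$, (7) and the definition of $f_i$ give

$$\frac{y_i}{A}=p^C-q_i-G+O(\nu+\delta^2),\qquad y_1-y_2=\frac{a+\gamma(q_1+q_2)}{q_1q_2}\,w+o(\nu). \tag{17}$$

Also $A_i-B_i=A+O(\delta)$ and $G\ge-o(\nu)$.

*Step 1: no seller keeps one sign throughout $[t,Lt)$, if $t_0\le t$ and $Lt\le T$.* Otherwise his average price would move by $\delta_t\big((1-L^{-\kappa})/\kappa+o(1)\big)$. But (I1) allows at most $\delta_t(3+3L^{-\kappa}+o(1))$.

*Step 2: (I1) holds at $T$.* By (17), (I3), (I4) and $\alpha>1/2$,

$$|q_i-p^C|\le\big(2(1+2\iota)+\tfrac14+o(1)\big)\delta<3\delta.$$

*Step 3: (I2) holds at $T$.* Let $t_1\le T$ be the last time with $|w|\le\nu$. After $t_1$ the sign of $w$ is constant, say positive. By (17), $y_1-y_2\ge c_0\nu$ on $(t_1,T]$. Hence $s_1\ge s_2$ there, and $w$ does not increase in regular steps. If $T\le L^3t_1$, it follows that $|w_T|\le2\nu_{t_1}\le2L^2\nu_T$.

Suppose that $T>L^3t_1$. By Step 1 there is a time $t_2\in(t_1,L(t_1+1))$ with $s_1=-1$, and hence $s_2=-1$. Again by Step 1, there is a first time $t_3\in(t_2,Lt_2)$ with $s_2=1$.

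Let $t_4<t_3$ be the last time with $s_1=-1$. Strictly between $t_4$ and $t_3$ the mode is $(+,-)$, in which $g_1\le-c_0\delta$. By (7) and (8), $y_{1t_3}\le o(\nu)$. Then $y_{2t_3}<0$, a contradiction.

*Step 4: (I3) holds at $T$.* By (17) and (I2), $y_1-y_2=O(\nu)$. By (7) and (8), $y_i$ changes by $o(\nu)$ in one step. Hence $y_i=O(\nu)$ in mixed modes and at the start of every run.

In mode $(-,-)$ we have $g_i=\zeta AG+\delta(A_i-B_i)\ge A\delta/2$. Together with Step 1, this gives

$$y_{it}\ge-C\nu_t\qquad\text{for all }t_0\le t\le T. \tag{18}$$

It remains to bound $y_{iT}$ from above when $T$ lies in a $(+,+)$ run. Let this run start at $t_1=Te^{-x}$, where $e^x\le L$ by Step 1. By (8) and (13),

$$G_T=G_{t_1}e^{-\alpha x}+o(\delta),\qquad q_{iT}=q_{it_1}+\delta_{t_1}\frac{1-e^{-\kappa x}}{\kappa}+o(\delta).$$

Using (17), (I4) and $\kappa<\alpha$, we get

$$\frac{y_{iT}}A\le\delta_{t_1}\Big((1+2\iota)\frac{1-e^{-\alpha x}}{\alpha}-\frac{1-e^{-\kappa x}}{\kappa}+o(1)\Big)\le(4\iota L+o(1))\delta_T<\frac{\delta_T}4.$$

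*Step 5: application of Lemma 3.* Fix $t\ge t_0$, and suppose that $t<T$ and $\alpha G_t>(1+\iota)\delta_t$. Put $\varepsilon=\varepsilon_0/8$ and $X_{in}=t\delta_ty_{i,t+n}$. Let $\tau$ be the first $n$ such that $t+n=T$, or $\alpha G_{t+n}\le(1+\iota)\delta_{t+n}$, or $n\ge t^{1-\varepsilon}$. The exceptional times are the irregular steps. At other times, (9) gives

$$m_{in}=\frac{t\delta_t}{t+n+1}\big(g_{i,t+n}+o(\nu)\big),\qquad v_{in}=\alpha\sigma_i+o(1).$$

Before $\tau$ we always have $g_i=O(\gamma+\delta)$. In addition:

- In mode $(+,+)$, $g_i=\zeta AG-\delta(A_i-B_i)\ge A\iota\delta/2$.
- If $s_i=1=-s_j$, then $g_i-g_j=-\delta(A_1+B_1+A_2+B_2)\le-A\delta$.
- In mode $(-,-)$, $A\delta/2\le g_i\le3A\delta$ and $g_1-g_2=O(\delta\nu)$.

Over $l=O(\delta^{-4}\log^3t)$ steps, the value of $m_i/\delta_t$ in mode $(-,-)$ changes by $O((\gamma+\delta)l/t+\nu)$. The value of $v_i$ in this mode changes by $O((l+\log^2t)/t)$. By (16), these changes are $o(\delta\theta_tt^{-\varepsilon})$ and $o(\theta_tt^{-\varepsilon})$.

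Thus (E1)–(E4) hold with $\mu=c_0\delta_t^2$, $\theta=\theta_t$ and $\omega=1$. By (I2) and (18) we can take $N=Ct\delta_t\nu_t$. Then (16) gives $n_*\le t^{1-\varepsilon}/2$. The conclusion of Lemma 3 holds for all these $t$ simultaneously, outside an event of probability $\sum_{t\ge t_0}t^{-2}\le2/t_0$.

*Step 6: (I4) holds at $T$.* Suppose not. Let $t$ be the first time such that $\alpha G>(1+\iota)\delta$ throughout $[t,T]$. Then $t_0<t<T$ and $\alpha G_t=(1+\iota+o(1))\delta_t$.

During the next $\lceil t^{1-\varepsilon}\rceil$ steps, or until $T$ if that is earlier, $q_i$ and $\delta$ change by $o(\delta)$. Until the first mixed mode, $G$ increases by at most $O(1/t)$. At that time $G=p^C-q_i+o(\delta)$ by (17), and afterwards $G\le p^C-q_i+o(\delta)$ by (18). So $G\le G_t+o(\delta)$ in this window, and $T$ must lie beyond it.

By Step 5, the mode is $(+,+)$ in the second half of the window. This raises each $F_i$ to at least $c_0\delta t^{-\varepsilon}$, which is much larger than $\nu$. Since $g_i\ge A\iota\delta/2$ in this mode before $T$, the mode remains $(+,+)$ until $T$. By Step 1, this run contains only boundedly many irregular steps.

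Along the run, $G$ decays like $t^{-\alpha}$ and $\delta$ like $t^{-\kappa}$, so $G/\delta$ increases by at most $o(1)$. Hence $\alpha G_T\le(1+\iota+o(1))\delta_T$, a contradiction. ∎

### 6.6. Proof of Theorem 1 and Corollary 1

(a) Let $\Gamma$ be a short interval $[0,\gamma']$ to which Proposition 2 applies. For $\gamma=0$ the sellers are monopolists. By Proposition 1, the event

$$|q_{it_0}-a/(2b)|\le\nu_{t_0}/4,\qquad\ell_{it_0}\le2\delta_{t_0}^2,\qquad i=1,2,$$

then has probability at least $1-\pi/3$ for large $t_0$. Fix such a $t_0$, with $6/t_0\le\pi/3$.

The Kullback–Leibler divergence between the laws of the first $t_0$ observations under $\gamma$ and under $0$ is at most $t_0\gamma^2p_h^2(\sigma_1^{-2}+\sigma_2^{-2})/2$. By Pinsker's inequality, the event above has probability at least $1-2\pi/3$ for small $\gamma$.

On this event $|\rho_{t_0}|\le2$, and $p^C\to a/(2b)$ as $\gamma\to0$. So the first three alignment conditions hold for small $\gamma$. By Lemma 1, the fourth fails with probability at most $2/t_0$. Proposition 2 completes the proof.

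(b) Let $\Psi(d)$ be the vector of the first $t_0$ prices that CVP produces from a seller's own demands $d\in\mathbb R^{t_0}$. This map is the same for both sellers.

Apply Proposition 1 and Lemma 1 to a monopolist with mean demand $a-(b-\gamma)p$. For large $t_0$, the vectors $d$ with

$$|q_{t_0}-p^C|\le\nu_{t_0}/2,\qquad\ell_{t_0}\le2\delta_{t_0}^2,\qquad Q_{t_0}\le\tfrac12\log^2t_0$$

form a set of positive Lebesgue measure. Here $Q$ is computed from the shocks $d-a+(b-\gamma)\Psi(d)$. Cover the range of $\Psi$ by small cubes. This shows that for each $r>0$ the set has a subset $E$ of positive measure on which $\Psi$ varies by at most $r$ in norm.

In the duopoly, the pair of demand vectors has an everywhere positive density. So both vectors lie in $E$ with positive probability. In that case the two price vectors differ by at most $r$. The shocks of seller $i$ differ from the monopolist's shocks for the same $d$ by $\gamma(p_i-p_j)$, which changes $\sqrt Q$ by at most $\gamma r$. For small $r$ we also have $\rho_{t_0}=1+O(1/t_0)$. The sellers are then aligned, and Proposition 2 applies with $\Gamma=\{\gamma\}$.

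For Corollary 1, note that $p^C-p^N=a\gamma/(2(b-\gamma)(2b-\gamma))$, while $\delta_t=O(\gamma^{\kappa k'})=o(\gamma)$ for $t\ge\gamma^{-k'}$. The joint expected revenue is a concave quadratic with maximum at $(p^C,p^C)$. So on the event (10) the shortfall is $O(\sum_{t\le T}\delta_t^2)=O(T^\alpha)$. ∎

### 6.7. Proof of Proposition 3

After the initial phase, $V_{it}$ satisfies (5), so the variance condition of Lemma 2 holds. By Lemma 1, (6) holds for all large $t$ a.s. Put $z_i=\rho-R_i=F_i/\gamma_i$, so that $y_i=\gamma_iz_i+o(\nu)$.

By (11), $R_i<-1$ when $q_i=p_l$, and $R_i>1$ when $q_i=p_h$. Near the ends of the price range the preferred direction therefore points inward, and all late steps are regular. Hence

$$\Delta R_i=\eta\delta\big(\hat A_is_i-\hat B_is_j+o(1)\big). \tag{19}$$

Since $b_i>\gamma_i$, we have $\hat A_i-\hat B_i\ge c_0$ whenever $R_i\le1+o(1)$.

*A lower bound.* We claim that $\max_iz_{it}\ge-\nu_t$ for all large $t$. Every $(-,-)$ run ends, because $\sum\eta_t\delta_t=\infty$. At the start of a late run, one seller has just changed sign. For him $z_i\ge-o(\nu)$, and so $R_i\le1+o(1)$. During the run his $R_i$ decreases, and by (8) $\Delta z_i\ge c_0\eta\delta$. The run thus lasts $o(1/\eta)$ steps, during which $\nu$ hardly changes. The claim follows.

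*Persistence.* Suppose that $\min_iz_i\ge\nu$ and $R_{\max}\le(1+r)/2$. Then the mode is $(+,+)$. If $\rho\le(3+r)/4$, both $z_i$ increase by (8). Otherwise both exceed $(1-r)/4$. In either case $\min_iz_i\ge\nu$ at the next time. It therefore suffices to reach $\min_iz_i\ge\nu$ within $o(1/\eta_t)$ steps.

*Escape.* Let $t$ be as in the proposition. By the two preceding paragraphs we may assume $|z_{it}|\le2\nu_t$ for both sellers. Then $\rho_t=R_{\min}+o(1)$.

Let $\bar g_i=\gamma_i\big(\zeta(1-\rho)+\delta(\hat A_i-\hat B_i)\big)$, evaluated at time $t$. This is the value of $g_{it}$ for mode $(-,-)$, and it lies between two positive constants. Put

$$\varepsilon_1=(\lambda-4\kappa)/8,\qquad\bar n=\lceil t^{\lambda-\varepsilon_1}\rceil,\qquad X_{in}=\frac{\delta_t\,y_{i,t+n}}{\eta_t\,\bar g_i}.$$

Stop at $\bar n$, or earlier if (6) fails. In this window $\rho$, $\zeta$, $q$, $\delta/\delta_t$ and $\eta/\eta_t$ change by $O(t^{-\varepsilon_1})$. By (9),

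$$m_{in}=\delta_t\frac{\eta_{t+n}}{\eta_t}\Big(\frac{g_{i,t+n}}{\bar g_i}+o(\nu)\Big),\qquad v_{in}=\frac{\sigma_i}{\bar g_i}+o(1).$$

So $m_{in}=O(\delta_t)$ always, and $m_{in}=\delta_t(1+o(1))$ when the signs agree.

In the expression $(g_1\bar g_2-g_2\bar g_1)/(\gamma_1\gamma_2)$, the terms without a factor $\delta$ cancel. For a given mode it therefore varies by only $O(\delta t^{-\varepsilon_1})$ over the window. At time $t$ it is zero for mode $(-,-)$. For mode $(+,-)$ it equals

$$-2\zeta\delta\big(\hat A_2+\hat B_1-\rho(\hat A_1+\hat B_2)\big)+O(\delta^2),$$

which is at most $-\omega_0\delta$ by (12). Mode $(-,+)$ is analogous.

Over $O(\delta^{-2}\log^3t)$ steps, the values of $m_i/\delta_t$ and $v_i$ in mode $(-,-)$ change by $O(\eta\delta^{-2}\log^3t+\nu)=O(\delta t^{-\varepsilon_1})$.

Thus Lemma 3 applies with $\mu=\delta_t/2$, $\theta=1$, $\omega=c_0\delta_t$, $\varepsilon=\varepsilon_1/2$ and $N=C\delta_t\nu_t/\eta_t$. It gives $n_*\le t^{\lambda-3\varepsilon_1}\le\bar n/2$. By the Borel–Cantelli lemma, its conclusion holds at all large such $t$.

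The mode is then $(+,+)$ in the second half of the window. By (8), this raises both $z_i$ to at least $c_0t^{-\varepsilon_1}>\nu$. ∎

### 6.8. Proof of Theorem 2

We use the facts established in Section 6.7, and consider only large times. Since $p_{it}-q_{it}\to0$, it suffices to study $q_t$. We measure the *length* of a set of periods by $S=\sum\eta_t\delta_t$. By (19), each $R_i$ changes at a bounded rate per unit of length. In mode $(+,+)$ it increases at rate at least $c_0$.

(a) Fix $r<\rho_*$, and call a time *low* if $R_{\min}\le r$. We show that over any interval of low times of length $S$,

$$R_{\min}\text{ increases by at least }c_0S-o(1). \tag{20}$$

Since the total length is infinite, (20) implies that every low interval ends, and that $\liminf R_{\min}\ge r$.

If $R_i\le r+o(1)$, then by the definition of $\rho_*$

$$\hat B_i-R_i\hat A_i=\big(R_i^2-2(b_i/\gamma_i)R_i+1\big)/q_i\ge c_0. \tag{21}$$

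First consider a stretch of low times without ties. The order of $R_1$ and $R_2$ is fixed on it, say $R_1<R_2$. Then $s_1\ge s_2$. Choose $\varepsilon>0$ so small that $\hat B_1-(R_1+\varepsilon)\hat A_1\ge c_0$, and put

$$\Phi=R_1+\delta\hat A_1\min(\rho,R_1+\varepsilon).$$

By (8) and (19), up to $o(1)$ the ratio $\Delta\Phi/(\eta\delta)$ is bounded below as follows.

- In mode $(+,+)$ it is at least $\hat A_1-\hat B_1$.
- In mode $(-,-)$ we have $\rho\le R_1+o(1)$. The ratio is $-\hat A_1+\hat B_1+\hat A_1(1-\rho)\ge\hat B_1-R_1\hat A_1$.
- In mode $(+,-)$, $R_1$ contributes $\hat A_1+\hat B_1$. The other term subtracts at most $\hat A_1(1+\rho)$, and does so only if $\rho\le R_1+\varepsilon+o(1)$. So the ratio is at least $\min\{\hat A_1+\hat B_1,\ \hat B_1-(R_1+\varepsilon)\hat A_1\}$.

All three bounds are at least $c_0$. Since $\Phi=R_1+O(\delta)$, (20) holds on such a stretch.

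At a low tie, the left side of (12) is $(\hat B_i-R_{\min}\hat A_i)+(\hat A_j-R_{\min}\hat B_j)$. The first term is at least $c_0$ by (21), and the second is positive. So Proposition 3 applies. After a delay of length $o(1)$, the mode is $(+,+)$ until $R_{\max}>(1+r)/2$. Such a run, if completed, has length at least $c_0$.

A low interval of length $S$ thus consists of $(+,+)$ runs and at most $C(1+S)$ delays and stretches without ties. Each of the latter contributes an error $o(1)$. This proves (20).

Let $r\uparrow\rho_*$. Every limit point $q$ of $q_t$ then satisfies $R_i\ge\rho_*$, that is, $(2b_i-\gamma_i\rho_*)q_i-\gamma_iq_j\ge a_i$ for $i=1,2$. The matrix of this system has a nonnegative inverse, so $q\ge p(\rho_*)$.

(c) In this part, $C$ and $c_0$ do not depend on $\epsilon$. With $w=q_2-q_1$,

$$R_2-R_1=\frac{a+\gamma(q_1+q_2)}{\gamma q_1q_2}\,w+O(\epsilon).$$

*The average prices come together.* Choose $C_1$ such that $w\ge C_1\epsilon$ implies $R_2-R_1\ge\epsilon$. In that region $s_1\ge s_2$, so $w$ does not increase.

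Suppose the process stays in this region forever. As $q_1$ is bounded, $s_1=-1$ at some late time, and then $z_1\le o(1)$. Whenever $z_1\in[\epsilon/3,2\epsilon/3]$, the mode is $(+,-)$, and $z_1$ decreases by (8). So $z_1\le\epsilon/2$ and $z_2\le-\epsilon/2$ from then on. Hence $s_2=-1$ forever, which is impossible.

The same argument applies to $-w$. Therefore $\limsup|w_t|\le C_1\epsilon$, and eventually $|R_1-R_2|\le C\epsilon$.

*Lower bound.* Now call a time low if $R_{\min}\le r=1-\sqrt\epsilon$. At a low tie, the left side of (12) is $(1-R_{\min})(\hat A_1+\hat B_1)+O(\epsilon)\ge c_0\sqrt\epsilon$, if $\epsilon_0$ is small. Proposition 3 then yields a $(+,+)$ run that continues until $R_{\min}>1-\sqrt\epsilon/2-C\epsilon>r$. So a low interval consists of at most one stretch without ties, one delay, and one $(+,+)$ run.

On the stretch without ties, let $S_+$, $S_-$ and $S_m$ be the lengths spent in mode $(+,+)$, in mode $(-,-)$, and in mixed modes. Only one mixed mode occurs, and it moves $w$ in a fixed direction at rate $2$. The other modes leave $w$ unchanged. Hence $S_m\le C\epsilon$.

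Since $\rho$ is bounded and $\delta$ decreases to zero, summation by parts gives $\sum\delta_t\Delta\rho_t=o(1)$ over the stretch. In mode $(-,-)$ we have $1-\rho\ge\sqrt\epsilon-o(1)$. So (8) gives

$$\tfrac12\sqrt\epsilon\,S_-\le3S_m+o(1)(1+S_+).$$

Thus $S_-+S_m\le C\sqrt\epsilon+o(1)(1+S_+)$. Over a low interval of length $S$, therefore, $R_{\min}$ increases by at least $c_0S-C\sqrt\epsilon$. Consequently $\liminf R_{\min}\ge1-C\sqrt\epsilon$.

*Conclusion.* Let $\bar q=(q_1+q_2)/2$. Eventually

$$R_i=1+\frac a\gamma\Big(\frac1{p^C}-\frac1{\bar q}\Big)+O(\epsilon).$$

The lower bound gives $\liminf\bar q\ge p^C-C\sqrt\epsilon$. If $\bar q>p^C+C\epsilon$, both $R_i$ exceed $1+\epsilon$, so the mode is $(-,-)$ and $\bar q$ decreases at rate one. Hence $\limsup\bar q\le p^C+C\epsilon$. This proves (c).

(b) A symmetric market satisfies the hypothesis of (c) for every $\epsilon\in(0,\epsilon_0]$. Let $\epsilon\downarrow0$ along a sequence. ∎
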